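# A Telescoping Proof of the Error Bound for Value-Directed Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Poupart and Boutilier's bound on the error made by evaluating policies in a linearly compressed POMDP. We record the compressed model's forecast at each step of one run of the original process. The forecasts telescope, giving an exact formula for the error, and a single estimate turns the formula into the bound. The proof uses no contraction argument, induction on the horizon, or Bellman equation for the original POMDP. We also derive the two theorems on lossless compression, show that the bound is attained, and explain by example how its statement has to be read.

## 1 Introduction

Planning in a partially observable Markov decision process (POMDP) requires reasoning about distributions over states, and the states are often too numerous for this to be practical. Value-directed compression, due to Poupart and Boutilier [9], replaces each distribution by a short vector meant to retain what matters for predicting reward.

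Three theorems support the method. Two concern compressions that commute exactly with the dynamics. The third bounds the error in the value of every policy when a linear compression commutes only approximately. We treat the third as the main result, since the guarantee for exact linear compressions is its zero-error case. Its proof is omitted in [9], where it is described as a chain of norm inequalities. A version for optimal values appears in Poupart's thesis [8]. Related bounds have been proved by contraction [1, 12] and by induction on the horizon [2, 11].

In this paper, we compute the error exactly and estimate it only at the end. The tool is a familiar one: the telescoping sum behind reward shaping [6] and the performance difference lemma [4]. We apply it along the *hidden* state trajectory, which removes beliefs and their updates from the argument. We first deal with lossless compressions, then prove the error bound, and finally test its statement on two small models. Our theorems are numbered as in [9], and no proof relies on a cited result.

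## 2 Background and Notation

### 2.1 POMDPs and Plans

A POMDP has finite sets $\mathcal S,\mathcal A,\mathcal Z$ of states, actions and observations, a column vector $R$ of rewards,¹ and a discount factor $0\le\gamma<1$. The matrix entry $T^{a,z}(s,s')$ is the probability that action $a$, taken in state $s$, leads to state $s'$ and observation $z$. Beliefs $b$ are row vectors. For a matrix or column vector, $\|\cdot\|_\infty$ is the largest absolute row sum.

We represent policies as *plans*, that is, maps $\pi$ from finite observation strings to actions. The first action is $\pi(\emptyset)$. After observing $z$, the plan that remains is $\pi/z$, defined by $(\pi/z)(w)=\pi(zw)$. Once the initial belief is fixed, any rule that selects actions from beliefs, or from compressed beliefs, determines a plan.

A *run* of $\pi$ from $b$ draws $s_0$ from $b$ and then executes $\pi$. We write $s_t$ for the hidden state and $\pi_t$ for the plan that remains at time $t$. By definition,

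$$V^\pi(b)=\mathbb E\sum_{t\ge0}\gamma^tR(s_t)=\sum_{t\ge0}\gamma^t\sum_{|w|=t}b_wR. \tag{1}$$

Here $b_\emptyset=b$ and $b_{wz}=b_wT^{\pi(w),z}$, so $b_w(s)$ is the probability of observing $w$ and then being in $s$.

### 2.2 Compressed Models

A compression consists of a map $f$ on unnormalized beliefs, together with a reward function $\tilde R$ and update maps $\tilde T^{a,z}$ on the target space of $f$. It evaluates a plan by the analogue of Eq. 1:

$$\tilde V^\pi(x)=\sum_{t\ge0}\gamma^t\sum_{|w|=t}\tilde R(x_w),\qquad x_\emptyset=x,\quad x_{wz}=\tilde T^{\pi(w),z}(x_w). \tag{2}$$

In a *linear* compression, $f(b)=bF$ for an $|\mathcal S|\times k$ matrix $F$. The reward $\tilde R$ is a column vector, and each $\tilde T^{a,z}$ is a real $k\times k$ matrix acting on the right. These matrices need not be stochastic or nonnegative. When the series converge, $\tilde V^\pi(x)=x\alpha^\pi$ for a column vector $\alpha^\pi$, the usual $\alpha$-vector [10]. Splitting off the first term of Eq. 2 gives

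$$\alpha^\pi=\tilde R+\gamma\sum_z\tilde T^{a,z}\alpha^{\pi/z},\qquad a=\pi(\emptyset). \tag{3}$$

Let $\tilde V^*=\sup_\pi\tilde V^\pi$. The domain over which $\|\tilde V^*\|_\infty$ is taken is not specified in [9]. We use the unit ball $\sum_i|x_i|\le1$, which contains every $bF$ under the normalization $\|F\|_\infty=1$ adopted there. Evaluating $\tilde V^*$ at the coordinate vectors and their negatives shows that

$$\|\alpha^\pi\|_\infty\le\|\tilde V^*\|_\infty\quad\text{for every }\pi. \tag{4}$$

Section 5 shows that the error bound is false if the ball is replaced by the simplex or by the set of vectors $bF$.

## 3 Lossless Compressions

Nothing should be lost if the compressed belief determines the reward, and if updating commutes with compressing. These are the conditions of [9]: for all unnormalized beliefs $b$ and all $a,z$,

$$bR=\tilde R(f(b))\quad\text{and}\quad f(bT^{a,z})=\tilde T^{a,z}(f(b)). \tag{5}$$

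Under them, the two models add up the same numbers, whether or not $f$ is linear.

**Theorem 1** *Assume Eq. 5. Then $V^\pi=\tilde V^\pi\circ f$ for every plan $\pi$. Moreover, for any functions related by $W=\tilde W\circ f$, any action $a$, and $x=f(b)$,*

$$W(b)=bR+\gamma\sum_zW(bT^{a,z})\iff\tilde W(x)=\tilde R(x)+\gamma\sum_z\tilde W(\tilde T^{a,z}(x)).$$

**Proof** Moving $f$ past each update gives $f(b_w)=x_w$, hence $b_wR=\tilde R(x_w)$. So Eqs. 1 and 2 agree term by term. By Eq. 5, the two displayed equations also agree term by term. ∎

With $a$ the action chosen by the policy, the equivalence is the statement in [9]. The equality of values is the form that Wang et al. [12] prove by induction over value iterates.

### 3.1 Linear Compressions

For a linear compression, Eq. 5 reads

$$R=F\tilde R\quad\text{and}\quad T^{a,z}F=F\tilde T^{a,z}\quad\forall a,z. \tag{6}$$

Let $K$ be the Krylov subspace, the smallest subspace that contains $R$ and is mapped into itself by every $T^{a,z}$.

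**Theorem 2** *Given $F$, Eq. 6 can be solved for $\tilde R$ and the $\tilde T^{a,z}$ iff the range of $F$ contains $R$ and is invariant under every $T^{a,z}$. The least number of columns of such an $F$ is $\dim K$.*

**Proof** A matrix has the form $FX$ exactly when its columns lie in the range of $F$. Apply this to $R$ and to each $T^{a,z}F$. Every admissible range therefore contains $K$, and a basis of $K$ gives an admissible $F$. ∎

## 4 Lossy Compressions

When Eq. 6 fails, we measure the failure by

$$\epsilon_R=\|R-F\tilde R\|_\infty,\qquad\epsilon_T=\max_{a,z}\|T^{a,z}F-F\tilde T^{a,z}\|_\infty.$$

The quantity to be bounded is $\epsilon_V=\sup_{\pi,b}|V^\pi(b)-\tilde V^\pi(bF)|$, where $b$ ranges over probability distributions.²

### 4.1 Max-norm Error Bound

Imagine an observer who watches a run, sees the hidden state, and asks the compressed model at each step to forecast the remaining return. On average, a correct forecast equals the current reward plus the discounted next forecast. We will see that the average discrepancy is an entry of the vector

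$$\Delta^\pi=(R-F\tilde R)+\gamma\sum_z\big(T^{a,z}F-F\tilde T^{a,z}\big)\alpha^{\pi/z},\qquad a=\pi(\emptyset).$$

The error of the first forecast is the discounted sum of these discrepancies.

**Theorem 3** *For any linear compression whose values exist and satisfy $\|\tilde V^*\|_\infty<\infty$,*³

$$\epsilon_V\le\frac{1}{1-\gamma}\,\epsilon_R+\frac{\gamma|\mathcal Z|\,\|\tilde V^*\|_\infty}{1-\gamma}\,\epsilon_T.$$

**Proof** Run $\pi$ from $b$ in the original POMDP, and let $u_t=(F\alpha^{\pi_t})(s_t)$. Then $\mathbb Eu_0=\tilde V^\pi(bF)$. The $u_t$ are uniformly bounded by Eq. 4, so $u_0=\sum_t\gamma^t(u_t-\gamma u_{t+1})$ on every run. Taking expectations and subtracting from Eq. 1 gives the first equality in

$$V^\pi(b)-\tilde V^\pi(bF)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[R(s_t)+\gamma u_{t+1}-u_t\big]=\sum_{t\ge0}\gamma^t\,\mathbb E\big[\Delta^{\pi_t}(s_t)\big]. \tag{7}$$

For the second, condition on the run up to time $t$ and put $a=\pi_t(\emptyset)$. By the definition of $T^{a,z}$, the mean of $u_{t+1}$ is entry $s_t$ of $\sum_zT^{a,z}F\alpha^{\pi_t/z}$. By Eq. 3, $u_t$ is entry $s_t$ of $F\tilde R+\gamma\sum_zF\tilde T^{a,z}\alpha^{\pi_t/z}$.

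Finally, Eq. 4 gives $|\Delta^{\pi_t}(s_t)|\le\epsilon_R+\gamma|\mathcal Z|\,\epsilon_T\|\tilde V^*\|_\infty$, and the weights $\gamma^t$ sum to $1/(1-\gamma)$. ∎

The guarantees on decision quality follow at once. Let $V^*=\sup_\pi V^\pi$. Taking suprema over plans gives $|V^*(b)-\tilde V^*(bF)|\le\epsilon_V$, which yields the bound for optimal values. If $\pi$ is optimal for the compressed model at $bF$, then

$$V^*(b)\le\tilde V^\pi(bF)+\epsilon_V\le V^\pi(b)+2\epsilon_V.$$

### 4.2 Relation to Earlier Arguments

Theorem 3 is a simulation lemma in the sense of Kearns and Singh [5]. The closest precedent for our calculation is due to Parr et al. [7]. For a fully observed Markov chain, they split the Bellman error of a linear model into a reward error and a feature error, and $\Delta^\pi$ is the counterpart of that splitting. Treating the pair $(s_t,\pi_t)$ as a Markov chain is standard in the evaluation of finite-state controllers [3].

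The usual route to such a bound writes Bellman equations for both models, inserts cross terms, and estimates the pieces. This yields an inequality with the unknown error on both sides, which is then resolved by contraction or induction. For example, Wang et al. [12] bound the error of compressions of the form $\tilde T^{a,z}=F^\dagger T^{a,z}F$ using a scaling lemma, a contraction lemma and a chain of norm estimates, under the hypothesis $\gamma\|FF^\dagger\|_\infty<1$. The bounds of Subramanian et al. [11] assume that the approximate dynamics form a probability kernel, which $\tilde T^{a,z}$ need not do.

The proof above uses only the definition of $V^\pi$ and the compressed recursion. It has no recursive inequality to resolve, and it estimates the error only once. The saving lies more in ingredients than in length, since a contraction proof can also be made brief once it is set up on plans. We know the bound of [8] only as quoted in [12], so we make no comparison with the derivation in the thesis.

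## 5 Illustrative Examples

**The bound is attained.** Take one state, one action and $m$ equally likely observations. Choose $\rho,\eta\ge0$ with $\gamma(1+m\eta)<1$, and set

$$F=1,\qquad\tilde R=1,\qquad R=1-\rho,\qquad\tilde T^{a,z}=1/m+\eta.$$

Then $\epsilon_R=\rho$, $\epsilon_T=\eta$ and $\|\tilde V^*\|_\infty=\alpha=1/(1-\gamma(1+m\eta))$. The discrepancy is the constant $-\rho-\gamma m\eta\alpha$, so Eq. 7 gives equality in Theorem 3. Neither coefficient can be reduced.

**The domain of the norm matters.** Consider a machine that is either working or broken, with $R=(0,-1)^\top$, a single observation and $\gamma=0.9$. Let $F=I$, $\tilde R=R$, and

$$T^{\rm fix}=\tilde T^{\rm fix}=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad T^{\rm wait}=\begin{pmatrix}1&0\\\eta&1-\eta\end{pmatrix},\qquad\tilde T^{\rm wait}=I.$$

Here $\epsilon_R=0$ and $\epsilon_T=2\eta$. Every $\alpha^\pi$ equals $(0,-c)^\top$ with $1\le c\le10$, and both extremes occur. So the supremum of $|\tilde V^*|$ is $10$ on the unit ball. It is only $1$ on the simplex, which is also the set of vectors $bF$.

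For $\eta=1/9$, waiting forever from the broken state has true value $-5$ and compressed value $-10$. The error is $5$, while the bound computed with the smaller norm would be $2$.

**Both models must evaluate the same plan.** For the same machine, consider the rule that waits when it is certain the machine is broken and fixes it otherwise. Suppose each model applies this rule to its own belief, starting from the broken state. The compressed model waits forever and obtains $-10$. For $\eta>0$, the original model waits once and then fixes, obtaining $-1-0.9(1-\eta)$. The gap exceeds $8.1$, while the bound $180\eta$ tends to zero with $\eta$. The theorem is therefore false under this reading of "the same policy". For lossless compressions the distinction disappears, because $x_w=f(b_w)$.

## 6 Concluding Remarks

We have derived the error bound for value-directed compression from one telescoping sum, and the lossless results by direct comparison of terms. The theorems are those of Poupart and Boutilier and the tools are standard. Our contribution is the short route between them, together with a precise statement of the bound and examples showing its limits.

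Eq. 7 carries more information than the bound. It shows that $|\mathcal Z|\epsilon_T$ may be replaced by $\max_{a,s}\sum_{z,i}|(T^{a,z}F-F\tilde T^{a,z})(s,i)|$, which is never larger. It also shows that the residual at a state matters only in proportion to the discounted frequency with which that state is visited. Whether objectives built on these observations give better compressions in practice remains to be tested.

## Footnotes

¹ If rewards depend on actions, replace $R$ and $\tilde R$ by $R^a$ and $\tilde R^a$, let $K$ contain every $R^a$, and maximize over $a$ in $\epsilon_R$. The proofs are unchanged.

² The definition of $\epsilon_T$ printed in Theorem 3 of [9] omits the composition of $T^{a,z}$ with $f$, so its dimensions do not match. We use the residual from Table 1 of that paper.

³ The statement in [9] presupposes that the compressed values exist; they can diverge [12]. If $\|\tilde V^*\|_\infty=\infty$ and $\gamma\epsilon_T>0$, the bound is vacuous. If $\gamma=0$, then $\epsilon_V=\epsilon_R$. If $\epsilon_T=0$, Theorem 1 applied to the reward $F\tilde R$ gives $\epsilon_V\le\epsilon_R/(1-\gamma)$ with no finiteness assumption.
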